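# THE EXACT RATE OF GAUSSIAN APPROXIMATION FOR THE DIRICHLET PROCESS WITH LARGE CONCENTRATION PARAMETER

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $P_a$ be a Dirichlet process on $\mathbb R$ with base measure $H$ and concentration parameter $a$. It is known that $\sqrt a(P_a-H)$ converges weakly to a Brownian bridge, and strong approximation gives an error of order $a^{-1/2}\log a$ for the probability of a band. We show that for Kolmogorov–Smirnov bands the error is at most $C/(\sigma\sqrt a)$ for every $H$, where $\sigma^2=\sup H(1-H)$ and $C$ is absolute. For curved boundaries we find the exact worst-case order of the error in terms of their modulus of continuity. The logarithm can be removed, uniformly in $H$, if and only if this modulus satisfies a Dini condition.

*Key words and phrases:* Berry–Esseen bound, boundary crossing, Brownian bridge, credible band, Dirichlet process, gamma process.

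## 1. Introduction

A nonparametric Bayesian analysis starts from a random probability measure, and the usual choice is the process of Ferguson (1973). Let $a>0$ and let $H$ be a probability measure on $\mathbb R$. We write $P_a\sim DP(a,H)$ if $(P_a(A_1),\dots,P_a(A_k))$ is a Dirichlet vector with parameters $aH(A_1),\dots,aH(A_k)$ for each Borel partition $A_1,\dots,A_k$. A measure and its distribution function share a symbol. Since
$$EP_a(x)=H(x),\qquad \operatorname{Var}P_a(x)=\frac{H(x)(1-H(x))}{1+a},$$
the process concentrates around $H$ as $a$ grows.

Large parameters arise in posterior inference. Given data $X_1,\dots,X_n$, the posterior is $DP(a^*,H^*)$ with
$$a^*=a+n,\qquad H^*=\frac{aH+\sum_{i\le n}\delta_{X_i}}{a+n}.\tag{1.1}$$
The measure $H^*$ has atoms and changes with the data. We therefore want error bounds that are uniform in the base measure.

Al Labadi and Zarepour (2011) proved, for continuous $H$, that $\sqrt a(P_a-H)$ converges weakly to $B\circ H$, where $B$ is a Brownian bridge. Lo (1987) had treated the posterior, and James (2008) had obtained the limit over Vapnik–Chervonenkis graph classes. Hu and Zhang (2022) extended the limit theorem to other stick-breaking priors. Zhang, Feng and Hu (2024) obtained the rate $a^{-1/2}$ for finitely many sets, with a constant depending on their number and on $H$.

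For the whole path, the coupling of Komlós, Major and Tusnády (1975) gives the order $a^{-1/2}\log a$. Dirichlet versions appear in Borovkov (2019, Lemma 1) and Ray and van der Vaart (2021, Theorem 2). No coupling in the uniform norm does better, because for continuous $H$ the largest jump of $\sqrt aP_a$ has this order. General bounds over rectangles, such as that of He and Cheng (2026), also contain a logarithm. Nagaev (1970) and Sakhanenko (1974) proved a bound without a logarithm for a random walk observed at every step between Lipschitz boundaries. Here the process is a bridge, and it is observed on the range of $H$, which may have gaps at all scales.

We prove two results. Theorem 1 shows that, for boundaries with modulus of continuity $\sqrt h\,\eta(h)$ and $\eta$ nondecreasing, the worst error in the probability of a band has exact order
$$\frac{\Lambda_\eta(a)}{\sqrt a},\qquad \Lambda_\eta(a)=1+\int_{1/a}^1\min\{1,\eta(h)\}\frac{dh}h.\tag{1.2}$$
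This implies the theorem of Al Labadi and Zarepour. Theorem 2 gives, for all $a$ and $H$,
$$\sup_{y>0}\Big|\Pr\{\sqrt a\,\|P_a-H\|_\infty\le y\}-\Pr\{\|B\circ H\|_\infty\le y\}\Big|\le\frac C{\sigma\sqrt a},\qquad\sigma^2=\sup_xH(x)(1-H(x)).$$

The difficulty is the skewness of the Dirichlet process, which can contribute $a^{-1/2}$ at each of about $\log a$ scales. Our main device is a corrected test function that cancels these contributions, up to the variation of the boundary at each scale. The surrounding method is Lindeberg's, applied to the backward heat equation. Keener (2013) uses it for smooth boundaries, together with a count of visits near the boundary. We also borrow Whitney's variable-scale smoothing (Stein 1970, Chapter VI), and we close the estimate by a self-bounding inequality in the manner of Bolthausen (1984).

## 2. Rates of Convergence for the Dirichlet Process

Let $\lambda$ be Lebesgue measure on $[0,1]$. If $P_a\sim DP(a,\lambda)$, then $P_a\circ H$ is the distribution function of a $DP(a,H)$, whether or not $H$ is continuous. It is thus enough to study
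$$D_a(t)=\sqrt a\,(P_a(t)-t),\qquad P_a\sim DP(a,\lambda),$$
observed on an arbitrary subset of $[0,1]$. Throughout, $\epsilon=a^{-1/2}$, $W$ is Brownian motion and $\varphi$ is the standard normal density. The positive constants $c,C$ are absolute and may change between occurrences. The constants $c_\kappa,C_\kappa$ depend only on $\kappa$.

A *band* is a set $K=\{x\in D[0,1]:l\le x\le u\}$, where $l$ may take the value $-\infty$ and $u$ the value $+\infty$. Let $0<\kappa\le1$ and let $\eta:(0,1]\to[0,\infty]$ be nondecreasing. The class $\mathcal K(\eta,\kappa)$ consists of the bands with the following two properties.

* **(B1)** $|u(t)-u(s)|\le\sqrt{t-s}\,\eta(t-s)$ whenever $s<t$ and both values are finite, and likewise for $l$.
* **(B2)** $l+\kappa\le f\le u-\kappa$ for some $(1/\kappa)$-Lipschitz function $f$ with $f(0)=f(1)=0$.

We need four lemmas. The first three are proved in the appendix. The first is a finite-dimensional Edgeworth expansion.

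**Lemma 1.** *Let $0=t_0<\dots<t_N=1$, $s_j=t_j-t_{j-1}$, $\xi_j=B(t_j)-B(t_{j-1})$ and*
$$Q=\sum_{j=1}^N\Big(\frac{\xi_j^3}{3s_j^2}-\frac{\xi_j}{s_j}\Big).$$
*If $\Phi$ is a measurable function of the values of a path at the $t_j$, and $|\Phi|\le1$, then*
$$\big|E\Phi(D_a)-E\Phi(B)-\epsilon E[\Phi(B)Q]\big|\le CN^2\epsilon^2/\min_js_j.$$

**Remark 1.** For a single point $t$, with $\sigma^2=t(1-t)$, the lemma gives
$$\Pr\{D_a(t)\le\sigma z\}-\Pr\{B(t)\le\sigma z\}=\frac{\epsilon(1-2t)}{3\sigma}(1-z^2)\varphi(z)+O(\epsilon^2/\sigma^2).\tag{2.1}$$

The second lemma exhibits a boundary on which the effects of skewness add up. Let $1\ge\eta_1\ge\dots\ge\eta_n\ge0$. Define a set $T_n$ and a function $g$ on it by
$$t=\frac14+\sum_{j=1}^ne_j16^{-j},\qquad g(t)=\frac12\sum_{j=1}^ne_j\eta_j4^{-j},\qquad e\in\{0,1\}^n.$$
If $s<t$ in $T_n$ first differ in the $j$th digit, then
$$\tfrac{14}{15}16^{-j}\le t-s\le\tfrac{16}{15}16^{-j},\qquad\tfrac13\eta_j4^{-j}\le g(t)-g(s)\le\tfrac23\eta_j4^{-j}.\tag{2.2}$$
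Put $M(x)=\max_{T_n}(x-g)$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'>0$ on $(1,2)$.

**Lemma 2.** *For the grid $T_n\cup\{0,1\}$ we have $E[\chi(M(B))Q]\ge c\sum_{j\le n}\eta_j-C$.*

The third lemma is the main estimate. Let $\gamma$ be the standard gamma process and put $S(t)=\epsilon(\gamma(at)-at)$. Fix a horizon $\theta\le1$. A *constraint* is a triple $(s,v,\pm)$ with $0<s\le\theta$, and $(s,v)$ is its *corner*. A path $x$ satisfies it *with slack* $r\in\mathbb R$ if $\pm(x(s)-v)\le r$. When no slack is mentioned, it is zero.

For a finite family of constraints, let $K^r$ be the set of paths that satisfy all of them with slack $r$, and let $F(r)=\Pr\{W\in K^r\}$. Give the plane the metric $\max\{|t-t'|^{1/2},|x-x'|\}$. Let $d(t,x)$ be the distance from $(t,x)$ to the nearest corner. Let $\omega(\rho)$ be the largest difference in height between two corners at distance at most $\rho$, so that $\omega(\rho)\le\rho$. Put
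$$\Lambda=1+\int_\epsilon^1\omega(\rho)\rho^{-2}\,d\rho.$$

**Lemma 3.** *Let $a\ge1$ and $L\ge1$. Suppose that*
$$F(3r)-F(-2r)\le Lr\ \text{ for }r>0,\qquad F(r)\le Lr\ \text{ for }r\ge d(0,0).\tag{2.3}$$
*Then $|\Pr\{S\in K^0\}-F(0)|\le CL\Lambda\epsilon$.*

To verify (2.3) we use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. It shows that $F$ is log-concave. Hence, if $F(r_1)>0$, the right derivative satisfies
$$F'(r)\le\frac{F(r)}{r-r_1}\log\frac{F(r)}{F(r_1)},\qquad r>r_1.\tag{2.4}$$

The last lemma passes from $S$ to $D_a$. Let $K$ be a band given by finitely many constraints at times in $(0,1)$, and let $\theta\in[0.3,0.7]$. The *first family* consists of the constraints with $s\le\theta$ and has horizon $\theta_1=\theta$. The *second family* consists of the reflections $(1-s,-v,\mp)$ of the others and has horizon $\theta_2=1-\theta$. Let $F_i$ and $\Lambda_i$ belong to the $i$th family, and let it satisfy (2.3) with constant $L_i\ge1$. For an empty family set $F_i=\Lambda_i=L_i=1$.

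**Lemma 4.** *For $a\ge10$,*
$$|\Pr\{D_a\in K\}-\Pr\{B\in K\}|\le C\epsilon\,(L_1\Lambda_1+L_2\Lambda_2).$$
*If $K$ has no constraint in $(\theta-0.1,\theta]$, the term $L_2\Lambda_2$ may be multiplied by $F_1(0)$.*

*Proof.* Let $p_i$ and $p_i^0$ be the densities of $S(\theta_i)$ and $W(\theta_i)$ on the event that the $i$th family is satisfied. We first show that
$$\sup_y\Big|\int_{-\infty}^y(p_i-p_i^0)\Big|\le CL_i\Lambda_i\epsilon.\tag{2.5}$$
Add the constraint $(\theta_i,y,+)$ to the family. Since $\theta_i\ge0.3$, condition (2.3) then holds with $L_i+C$. Let $d_*$ be the distance from the new corner to the nearest old one. Comparing heights with that old corner shows that the new modulus is at most $\omega(2\rho)+d_*1\{\rho\ge d_*\}$. So $\Lambda_i$ grows by at most a constant factor, and Lemma 3 gives (2.5).

The finite-dimensional laws of $D_a$ are those of $S$ given $S(1)=0$. The density of $S(1)$ at $0$ is $(2\pi)^{-1/2}(1+O(\epsilon^2))$. Reversing time after $\theta$, we get
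$$(1+O(\epsilon^2))\Pr\{D_a\in K\}=\sqrt{2\pi}\int p_1(x)p_2(-x)\,dx,\qquad\Pr\{B\in K\}=\sqrt{2\pi}\int p_1^0(x)p_2^0(-x)\,dx.$$
Integrate by parts and use (2.5). The two integrals differ by at most
$$C\epsilon\big(L_1\Lambda_1\operatorname{TV}(p_2)+L_2\Lambda_2\operatorname{TV}(p_1^0)\big),$$
where $\operatorname{TV}$ denotes the total variation of a function.

Given $S(\theta_2)=x$, the path of $S$ has the law of $(x+\theta_2\sqrt a)\gamma(at)/\gamma(a\theta_2)-t\sqrt a$, which is affine in $x$. The values of $x$ for which it satisfies the constraints therefore form a random interval $I$. Hence $p_2(x)=E[k(x)1_I(x)]$, where $k$ is the unimodal density of $S(\theta_2)$. It follows that $\operatorname{TV}(p_2)\le2\max k\le C$. The same argument gives $\operatorname{TV}(p_1^0)\le C$.

Under the extra assumption, $p_1^0$ is the convolution of a measure of mass $F_1(0)$ with the $N(0,0.1)$ density. Then $\operatorname{TV}(p_1^0)\le CF_1(0)$. ∎

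We can now determine the rate.

**Theorem 1.** *For all $a\ge1$, $0<\kappa\le1$ and nondecreasing $\eta$, with $\Lambda_\eta$ as in (1.2),*
$$c\,\frac{\Lambda_\eta(a)}{\sqrt a}\ \le\sup_{K\in\mathcal K(\eta,\kappa)}\big|\Pr\{D_a\in K\}-\Pr\{B\in K\}\big|\ \le\ C_\kappa\frac{\Lambda_\eta(a)}{\sqrt a}.$$
*The constants do not depend on $\eta$.*

*Proof. Upper bound.* We may assume $a\ge10$. For each rational $q$, choose countable dense subsets of $\{u<q\}$ and $\{l>q\}$ that contain the right-isolated points of these sets. By right-continuity of the paths, the constraints at the chosen times determine $K$. Thus $K$ is a decreasing limit of bands in $\mathcal K(\eta,\kappa)$ with finitely many constraints, and it suffices to treat those. Constraints at $0$ and $1$ hold automatically.

Take $\theta=1/2$. Both families satisfy (B1) and (B2), the second with $-f(1-\cdot)$ in place of $f$. By the Cameron–Martin formula,
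$$F_i(-\kappa/2)\ge e^{-1/(2\kappa^2)}\Pr\{\sup\nolimits_{[0,1]}|W|\le\kappa/2\}=c_\kappa.$$
So (2.4) gives $F_i'\le C_\kappa$ on $[-\kappa/4,\infty)$. Also $d(0,0)\ge\kappa/2$ by (B2). Since $F_i\le1$, condition (2.3) holds with $L_i=C_\kappa$.

By (B2), an upper and a lower corner are at distance at least $\kappa$. Hence (B1) gives $\omega(\rho)\le\rho\min\{1,\eta(\rho^2)\}$ for $\rho<\kappa$. Therefore $\Lambda_i\le\Lambda_\eta(a)+\log(1/\kappa)$, and Lemma 4 proves the bound.

*Lower bound.* Call the supremum $\Delta$. Applying (2.1) to the band $\{x(1/4)\le1\}$ gives $\Delta\ge c\epsilon$ for $a\ge a_0$, where $a_0\ge1$ is absolute. For $a\le a_0$ the band $\{x(1/4)\le\sqrt{a_0}\}$ gives the same conclusion, since it always contains $D_a$.

Now take $n=\lfloor\frac13\log_{16}a\rfloor$ and $\eta_j=\min\{1,\eta(16^{-j}/2)\}$. By (2.2), the bands $\{M\le y\}$ with $1\le y\le2$ belong to $\mathcal K(\eta,\kappa)$, with $f=0$. Averaging over $y$ with weight $\chi'(y)$ gives
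$$\Delta\ge E\chi(M(D_a))-E\chi(M(B)).$$
The remainder in Lemma 1 is at most $C64^n\epsilon^2\le C\epsilon$. So Lemma 2 yields $\Delta/\epsilon\ge c\sum_{j\le n}\eta_j-C$. By monotonicity,
$$\Lambda_\eta(a)\le C+C\sum_{j\le3n+3}\eta_j\le C+C\sum_{j\le n}\eta_j.$$
Thus $\Delta/\epsilon\ge\max\{c,\,c\Lambda_\eta(a)-C\}$, which is at least a constant multiple of $\Lambda_\eta(a)$. ∎

**Remark 2.** Theorem 1 implies that $D_a$ converges weakly to $B$ in $D[0,1]$. Indeed, a Skorokhod-open set $O$ contains a countable union of closed uniform balls that covers $O$ up to a $B$-null set, with polygonal centers vanishing at $0$ and $1$. A finite intersection of these balls either lies in some $\mathcal K(\eta,\kappa)$ or is null for both processes. Inclusion–exclusion then gives $\liminf\Pr\{D_a\in O\}\ge\Pr\{B\in O\}$.

**Corollary 1.** *Let $P_a\sim DP(a,H)$. The difference*
$$\Pr\{l\circ H\le\sqrt a(P_a-H)\le u\circ H\}-\Pr\{l\circ H\le B\circ H\le u\circ H\}$$
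*is $O(a^{-1/2})$, uniformly over all $H$ and all bands in $\mathcal K(\eta,\kappa)$, if and only if*
$$\int_0^1\min\{1,\eta(h)\}\frac{dh}h<\infty.$$

*Proof.* Deleting the constraints outside the range of $H$ preserves (B1) and (B2), and $H=\lambda$ is allowed. So the supremum of the absolute difference is the supremum in Theorem 1. ∎

**Remark 3.** The bands in the lower bound constrain the path on a Cantor-like finite set, as happens for an atomic $H$. We do not claim that the integral condition is necessary when $H$ is continuous and the boundaries are finite everywhere.

**Example 1 (Hölder boundaries).** For a fixed Hölder exponent greater than $1/2$, the exact order is $a^{-1/2}$. For the modulus $\sqrt h/\log(e/h)$ it is $a^{-1/2}\log\log a$, and for exponent $1/2$ it is $a^{-1/2}\log a$. For Lipschitz constant $\ell\ge1$ we have $\Lambda_\eta(a)\le3+2\log\ell$. So, with $\kappa$ fixed, the bound grows only logarithmically in $\ell$, whereas Sakhanenko's bound for random walks is linear in $\ell$.

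For constant boundaries, the next theorem removes the dependence on the width of the band.

**Theorem 2.** *Let $P_a\sim DP(a,H)$, where $a>0$ and $H$ is any distribution function with $\sigma^2=\sup H(1-H)>0$. For all $y,y'>0$ with $1/2\le y/y'\le2$,*
$$\big|\Pr\{-y'\le\sqrt a(P_a-H)\le y\}-\Pr\{-y'\le B\circ H\le y\}\big|\le\frac C{\sigma\sqrt a}.$$
*The order $1/(\sigma\sqrt a)$ cannot be improved.*

*Proof.* We may assume $a\ge10$. As before, we may replace the range of $H$ by a finite set $T\subset(0,1)$, with $\sigma^2=\max_Tt(1-t)$. Put $\mu=\min(y,y')$.

Consider the $i$th family, for any $\theta$. Since $\omega(\rho)\le(y+y')1\{\rho\ge y+y'\}$, we have $\Lambda_i\le2$. Let $\sigma_i^2$ be the last constraint time of the family, with $\sigma_i=0$ if it is empty. We claim that we may take
$$L_i=1+C/\max(\sigma_i,\mu).\tag{2.6}$$

Let $\Psi(z)$ be the probability that $|W|\le z$ at all constraint times of a nonempty family. Then
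$$\Psi(\mu+r)\le F_i(r)\le\Psi(2\mu+r),\qquad\Psi(z)\le\min(1,z/\sigma_i).$$
This proves (2.3) for $r\ge\mu/8$, a range that includes all $r\ge d(0,0)$. It remains to bound $F_i'$ on $[-\mu/4,\mu]$. There (2.4), with $r_1=-\mu/2$, gives
$$F_i'\le\frac4\mu\,\Psi(3\mu)\log\frac{\Psi(3\mu)}{\Psi(\mu/2)}.$$
Set $t_0=0$, and let $t_j$ be the first constraint time not less than $t_{j-1}+9\mu^2$. Suppose this sequence ends at $t_N$, and put $\Pi=\prod_{j=1}^N3\mu/\sqrt{t_j-t_{j-1}}$. The Markov property gives
$$\Psi(3\mu)\le(2/\pi)^{N/2}\,\Pi,\qquad\Psi(\mu/2)\ge c^{N+1}\,\Pi.$$
For the second inequality, require $|W(t_j)|\le\mu/4$ and $|W|\le\mu/2$ on $[t_j,t_j+9\mu^2]$ for each $j$. These intervals cover all constraint times.

Every factor of $\Pi$ is at most $1$. If $N\ge1$, some gap $t_j-t_{j-1}$ is at least $\sigma_i^2/(2N)$. If $N=0$, then $\sigma_i<3\mu$. Thus $\Pi\le C\sqrt{N+1}\,\mu/\max(\sigma_i,\mu)$, and
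$$F_i'\le\frac{C(N+1)^{3/2}(2/\pi)^{N/2}}{\max(\sigma_i,\mu)}.$$
This proves (2.6).

If $T$ meets both $[0.2,0.4]$ and $[0.6,0.8]$, take $\theta=1/2$. Then $L_1,L_2\le C$, and Lemma 4 gives the result. Otherwise let $\theta$ be the midpoint of one of these intervals that $T$ misses. The map $x\mapsto-x(1-\cdot)$ preserves the finite-dimensional laws of $D_a$ and $B$, so we may assume $\sigma_1\ge\sigma_2$. Then $\sigma_1\ge\sigma$, and
$$L_1\le C/\sigma,\qquad F_1(0)L_2\le\min(1,2\mu/\sigma)(1+C/\mu)\le C/\sigma.$$
The second part of Lemma 4 gives the result.

For sharpness, let $H$ have two atoms, the left one of mass $t\le1/4$, and take $y=4\sigma$ and $y'=2\sigma$. By (2.1), the error is at least $c/(\sigma\sqrt a)$ once $\sigma\sqrt a$ exceeds an absolute constant. ∎

**Example 2 (Credible bands).** In (1.1), let $\sigma_*^2=\sup H^*(1-H^*)>0$, and choose $y$ with $\Pr\{\|B\circ H^*\|_\infty\le y\}=1-\alpha$. The posterior probability of the band $H^*\pm y/\sqrt{a+n}$ differs from $1-\alpha$ by at most $C/(\sigma_*\sqrt{a+n})$. This holds for every Dirichlet prior and every data set, with or without ties.

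## Appendix A: Proof of Lemma 1

Stirling's formula gives $\log\Gamma(x)=(x-\frac12)\log x-x+\frac12\log2\pi+O(1/x)$ for $x>0$. Hence, on the hyperplane $\sum\xi_j=0$, the logarithm of the density of the increments of $D_a$ with respect to those of $B$ is
$$\sum_j\Big[(as_j-1)\log\Big(1+\frac{\epsilon\xi_j}{s_j}\Big)+\frac{\xi_j^2}{2s_j}+O\Big(\frac1{as_j}\Big)\Big].$$
Put $\delta=\epsilon/\sqrt{\min s_j}$ and $Y=\sum_j(1+\xi_j^4/s_j^2)$. Then $|\epsilon Q|\le2\delta Y$. Under the Gaussian law, $EQ=0$ and $EY^2\le CN^2$.

On the set $\{\delta Y\le1/2\}$, Taylor's formula shows that the logarithm is $\epsilon Q+O(\delta^2Y)$. So the density ratio there is $1+\epsilon Q+O(\delta^2Y^2)$. Off this set, $1+|\epsilon Q|\le C\delta^2Y^2$. Comparing total masses shows that the complement has probability $O(\delta^2N^2)$ under $D_a$ as well. The lemma follows. ∎

## Appendix B: Proof of Lemma 2

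**Step 1: an identity.** Let $\partial_j$ be the derivative in the direction $h_j(t)=1\{t\ge t_j\}-t$. Gaussian integration by parts reads $E[\xi_j\Phi]=s_jE\,\partial_j\Phi$. Moreover $\partial_j\xi_j=1-s_j$, and $\sum_js_jh_j=0$ on the grid. Repeated integration by parts gives
$$E[\xi_j^3\Phi]/s_j^2=3(1-s_j)E\,\partial_j\Phi+E[\xi_j\partial_j^2\Phi].$$
Summing over $j$, we obtain
$$3E[\Phi Q]=\sum_jE[\xi_j\partial_j^2\Phi].\tag{B.1}$$
The vector $Y=(B(t)-g(t))_{t\in T_n}$ has a nondegenerate Gaussian density $p$. So (B.1) also holds for $\Phi=\chi(\max Y)$, with distributional derivatives.

Write $M=\max Y$, and let $t^*$ be the maximizing point. For $s\ne t$ define
$$\pi_{st}=\int_{\{y_s=y_t=\max y\}}\chi'(y_s)\,p(y)\prod_{w\ne t}dy_w.$$
The second derivative of $\chi(\max y)$ in a direction $h$ has two parts. One is $\chi''(\max y)h(t^*)^2$. The other is a measure on each of these faces, with density $\chi'(y_s)(h(t)-h(s))^2$.

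Since $\sum\xi_j=0$, for grid points $s<t$ we have
$$\sum_j\xi_j(h_j(t)-h_j(s))^2=(1-2(t-s))(B(t)-B(s)).$$
On the face for $s$ and $t$, the increment $B(t)-B(s)$ equals $g(t)-g(s)$. Therefore
$$3E[\chi(M)Q]=E[\chi''(M)(1-2t^*)B(t^*)]+\sum_{s<t}\pi_{st}(1-2(t-s))(g(t)-g(s)).$$
The first term is bounded, because $|B(t^*)|\le3$ when $\chi''(M)\ne0$. Let $\pi_j$ be the sum of $\pi_{st}$ over the pairs $s<t$ that first differ in digit $j$. By (2.2),
$$E[\chi(M)Q]\ge c\sum_{j\le n}\eta_j4^{-j}\pi_j-C.$$
Since $\eta_j$ is nonincreasing, summation by parts reduces the lemma to
$$\sum_{j\le m}4^{-j}\pi_j\ge cm\qquad(1\le m\le n).\tag{B.2}$$

**Step 2: ties at one scale.** A *cell* $A$ of level $j$ is a subset of $T_n$ obtained by fixing the first $j$ digits. Its sibling $A'$ is obtained by changing the $j$th digit. Write $M_A=\max_AY$.

Let $h$ equal $1$ on the convex hull of $A'$ and decrease linearly to $0$ over a length $16^{-j}/2$ on each side. By (2.2), $h$ vanishes on $T_n\setminus A'$. Put $b_j=4^{-j}/2$. Then $\zeta=b_j\int h'\,dB$ is standard normal and independent of $B^\perp=B-b_j\zeta h$.

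The variable $z_A=\zeta+(M_A-M_{A'})/b_j$ and the values of $Y$ off $A'$ are functions of $B^\perp$. With $B^\perp$ fixed, the maxima over $A$ and $A'$ tie exactly when $\zeta=z_A$. Consequently
$$\sum_{s\in A,\,t\in A'}\pi_{st}=b_j^{-1}E\big[\chi'(M_A)\varphi(z_A);\,M_A=\max\nolimits_{T_n\setminus A'}Y\big]\ge b_j^{-1}E[\chi'(M)\varphi(z_A);\,t^*\in A].$$
Let $z_j$ be $z_A$ for the cell of level $j$ that contains $t^*$. Summing over $A$ counts each pair twice, so
$$4^{-j}\pi_j\ge E[\chi'(M)\varphi(z_j)].\tag{B.3}$$

**Step 3: most $z_j$ are bounded.** Let $I_A$ be the interval with center $\min A$ and radius $2\cdot16^{-j}$. It contains $A$ and the support of $h$. Writing $\operatorname{osc}$ for oscillation, we have
$$|z_A|\le4^{j+1}\operatorname{osc}(B,I_A)+2.$$

Write $B(t)=W(t)-tW(1)$. A decreasing chain of cells gives nested intervals $I_1\supset\dots\supset I_m$. Set $I_{m+1}=\emptyset$. Let $X_j$ be $4^j$ times the sum of the oscillations of $W$ on the components of $I_j\setminus I_{j+1}$. The $X_j$ are independent, $Ee^{X_j}\le C$, and
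$$\sum_{j\le m}4^j\operatorname{osc}(B,I_j)\le2\sum_{j\le m}X_j+2|W(1)|.$$
There are $2^m$ chains, so the expected maximum of $\sum X_j$ over all chains is at most $\log(2^mC^m)$. Thus $E\sum_{j\le m}|z_j|\le Cm$.

We also have $E\chi'(M)\ge c$, since $M\in[1.4,1.6]$ whenever $B$ stays in $[1.4,1.6]$ on $[1/4,1/3]$. By Markov's inequality there is an absolute $C_1$ with
$$E\Big[\chi'(M);\ \sum_{j\le m}|z_j|\le C_1m\Big]\ge c/2.$$
On this event $\sum_{j\le m}\varphi(z_j)\ge m\varphi(2C_1)/2$. Together with (B.3), this proves (B.2). ∎

## Appendix C: Proof of Lemma 3

Take $S$ and $W$ independent. Let $\tau$ be the first time at which $S$ violates a constraint, and put $p=\Pr\{\tau=\infty\}$. Let
$$Z^t(s)=S(s\wedge t)+W(s)-W(s\wedge t)$$
be the path that follows $S$ until time $t$ and then moves as $W$.

Let $q_r(t,x)$ be the probability that $x+W(\cdot)-W(t)$ satisfies, with slack $r$, all constraints at times $s>t$. Define $q_r(t-,x)$ in the same way with $s\ge t$. Then $q_r(0,0)=F(r)$ and $q_r(t,x+y)\le q_{r+|y|}(t,x)$. Put
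$$G(r)=\Pr\{\tau<\infty,\ Z^\tau\in K^r\}=E[q_r(\tau-,S(\tau));\,\tau<\infty].$$
Let $r_0=A_0\Lambda\epsilon$, where $A_0$ is a large absolute constant, and put
$$L^*=\sup_{r\ge r_0}G(r)/r<\infty.$$
The constants $c,C$ below do not depend on $A_0$, once it is large enough. We bound all errors in terms of $L+L^*$ and then show that $L^*\le5L$.

**Step 1: time spent near the corners.** We claim that for $\rho\ge r_0$,
$$J(\rho):=E\int_0^{\tau\wedge\theta}1\{d(t,S(t))\le\rho\}\,q_\rho(t,S(t))\,dt\le C(L+L^*)\rho^3.\tag{C.1}$$
We have $J(\rho)=\int_0^\theta\Pr(\Omega_t)\,dt$, where
$$\Omega_t=\{\tau>t,\ d(t,S(t))\le\rho,\ Z^t\in K^\rho\}.$$
Fix $t$. Put $\rho_k=2^k\rho$, $I_k=[t-2\rho_k^2,t+2\rho_k^2]\cap[0,\infty)$ and $I_{-1}=\{t\}$. For a constant $A\ge1$, let $k^*$ be the first $k\ge0$ with $\operatorname{osc}(Z^t,I_k)\le A\rho_k$.

Let $\rho_jX_j$ be the sum of the oscillations of $Z^t$ on the closures of the components of $I_j\setminus I_{j-1}$. The $X_j$ are independent. Since $Ee^{\mu S(s)}\le e^{\mu^2s}$ for $|\mu|\le1/(2\epsilon)$, Doob's inequality gives $Ee^{X_j/4}\le C$. Also
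$$\sum_{j<k}\operatorname{osc}(Z^t,I_j)/\rho_j\le2\sum_{j<k}X_j.$$
Hence we can fix an absolute $A$ with $\Pr\{k^*\ge k\}\le(Ce^{-A/8})^k\le16^{-k}$.

Write $I_k=[t',t'']$. Let $\bar Z(s)=S(s\wedge t')+W(s)-W(s\wedge t'')$, a path that is constant on $I_k$. Let $E_{t,k}$ be the event that

* $\tau>t'$ and $\bar Z\in K^{2A\rho_k}$, and
* some corner $(s,v)$ has $|s-t|\le\rho_k^2$ and $|v-S(t')|\le2A\rho_k$.

When $k^*=k$ we have $|\bar Z-Z^t|\le A\rho_k$ everywhere, so $\Omega_t\cap\{k^*=k\}\subset E_{t,k}$. The event $E_{t,k}$ is independent of the increments of $S$ and $W$ in $I_k$, and these increments determine $\{k^*\ge k\}$. Thus
$$\Pr(\Omega_t)\le\sum_k16^{-k}\Pr(E_{t,k}).$$

Suppose first that $t\le2\rho_k^2$, so that $t'=0$. Then $E_{t,k}$ is empty unless $d(0,0)\le2A\rho_k$. Intersect it with the independent event $\{\operatorname{osc}(W,I_k)\le\rho_k\}$. By (2.3),
$$\Pr(E_{t,k})\le CF(3A\rho_k)\le CL\rho_k.$$

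Suppose next that $t>2\rho_k^2$. On $E_{t,k}$, select a constraint $(s,v,\pm)$ as in the definition, using only $S(t')$. Then $\rho_k^2\le s-t'\le3\rho_k^2$. If $A_0$ is large, the central limit theorem shows that $\pm(S(s)-S(t'))>2A\rho_k$ has conditional probability at least $c$. By Kolmogorov's inequality, the probability is still at least $c/2$ if we also require
$$\operatorname{osc}(S,I_k)+\operatorname{osc}(W,I_k)\le C\rho_k.$$
In that case $t'<\tau\le s$ and $|Z^\tau-\bar Z|\le C\rho_k$ everywhere. Therefore
$$\Pr(E_{t,k})\le C\Pr\{|\tau-t|\le2\rho_k^2,\ Z^\tau\in K^{C\rho_k}\}.$$

Integrating over $t$ in both cases gives
$$\int_0^\theta\Pr(E_{t,k})\,dt\le C\rho_k^2\big(L\rho_k+G(C\rho_k)\big)\le C(L+L^*)8^k\rho^3.$$
Multiplying by $16^{-k}$ and summing over $k$ proves (C.1).

**Step 2: smoothing.** Fix $r\ge r_0$ and $m\in\{2r,-r\}$. Let $\psi$ be the probability density proportional to $\exp(-1/(1-y^2))$ on $(-1,1)$. It is convex near $\pm1$, so $\psi''\ge-C\psi$. Put $\psi_r(y)=\psi(y/r)/r$ and
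$$U(t,x)=\int q_m(t,x+y)\psi_r(y)\,dy,\qquad R(t,x)=r+d(t,x),\qquad\mathcal L=\partial_t+\tfrac12\partial_x^2.$$
Between constraint times, $\mathcal LU=0$. We claim that at every point $(t,x)$,
$$|\partial_x^jU|\le CR^{-j}q_{3R},\qquad0\le j\le5.\tag{C.2}$$

If $d=d(t,x)\le12r$, this follows by differentiating $\psi_r$. Otherwise consider the box $[t,t+d^2/4]\times[x-d/2,x+d/2]$. Any corner in this time range has $|v-x|\ge d$. So its constraint holds with slack $m$ either on the whole cross-section of the box or nowhere on it. Let $s_0>t$ be the first time of the second kind, with $s_0=\infty$ if there is none.

The function $\tilde q(t',x')=q_m(t',x')1\{t'<s_0\}$ is continuous inside the box and solves $\mathcal L\tilde q=0$ off finitely many time slices. It therefore solves the equation throughout the interior. A Brownian path started at $(t,x)$ stays in the box with probability at least $c$. The Markov property then gives $\sup\tilde q\le Cq_{m+d}(t,x)$.

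The interior estimate for the heat equation (Evans 2010, Section 2.3.3) gives $|\partial_x^j\tilde q(t,x+y)|\le Cd^{-j}\sup\tilde q$ for $|y|\le d/4$. This proves (C.2).

**Step 3: cancelling the skewness.** For $z=(t,x)\in\mathbb R^2$, let $v(z)$ be the height of a nearest corner, with ties broken by a fixed order. Define
$$k(z,z')=\psi\Big(\frac{2(x-x')}{R(z')}\Big)\psi\Big(\frac{4(t-t')}{R(z')^2}\Big),\qquad\beta(z)=\frac{\int k(z,z')v(z')\,dz'}{\int k(z,z')\,dz'}.$$
The function $R$ is $1$-Lipschitz. So $k(z,z')\ne0$ implies that $z'$ is within $R(z)$ of $z$ and that $\frac23R(z)\le R(z')\le2R(z)$. The denominator is at least $cR(z)^3$. All heights that enter $\beta(z)$ belong to corners within $3R(z)$ of $z$. Subtracting one of these heights before differentiating, we get
$$|\beta-x|\le3R,\qquad|\partial_t^i\partial_x^j\beta|\le C\omega(6R)R^{-2i-j}\quad(1\le2i+j\le3).\tag{C.3}$$
The corrected test function is
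$$V=U+\frac\epsilon3\,b\,U_{xx},\qquad b=\beta-x+12r.$$
By (C.2), (C.3) and (2.3), with $R=R(0,0)$,
$$|V(0,0)-U(0,0)|\le C\epsilon F(3R)/R\le CL\epsilon.\tag{C.4}$$

The space-time generator of $S$ is
$$\mathcal Ag=\partial_tg+\int_0^\infty\big(g(t,x+y)-g(t,x)-yg_x(t,x)\big)\,\nu(dy),\qquad\nu(dy)=\epsilon^{-2}y^{-1}e^{-y/\epsilon}dy.$$
Here $\int y^2d\nu=1$ and $\int y^3d\nu=2\epsilon$. Expand $U$ to third order and $bU_{xx}$ to second order. The expansion of $U$ produces the term $\frac\epsilon3U_{xxx}$. This term cancels, because
$$\mathcal L(bU_{xx})=(\mathcal L\beta)U_{xx}+(\beta_x-1)U_{xxx}.$$
What remains is
$$|\mathcal AV|\le\epsilon\big|(\mathcal L\beta)U_{xx}+\beta_xU_{xxx}\big|+\int(y^4+\epsilon y^3)\sup_{[x,x+y]}\big(|\partial_x^4U|+|\partial_x^3(bU_{xx})|\big)\,\nu(dy).$$
By (C.2) and (C.3), the first term is at most $C\epsilon\,\omega(6R)R^{-4}q_{3R}$. The function under the supremum is at most $CR^{-4}q_{3R}$ at each point.

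Write $y=\epsilon w$. On $[x,x+y]$ the function $R$ changes by a factor of at most $1+w$, since $R\ge\epsilon$. So the integral is at most
$$C\epsilon^2R^{-4}\int_0^\infty(1+w)^7e^{-w}q_{4R(1+w)}(t,x)\,dw.$$
Group the values of $4R(1+w)$ into dyadic ranges. With $\rho$ running over $r,2r,4r,\dots$, we obtain
$$|\mathcal AV|\le C\sum_\rho\big(\epsilon\,\omega(\rho)+\epsilon^2\big)\rho^{-4}\,1\{d\le\rho\}\,q_\rho.$$
For $\rho\le1/2$ use (C.1) and the inequality $\omega(\rho)/\rho\le2\int_\rho^{2\rho}\omega(y)y^{-2}dy$. For $\rho>1/2$ use $J(\rho)\le1$ and $\omega(\rho)\le\rho$. This gives
$$E\int_0^{\tau\wedge\theta}|\mathcal AV(t,S(t))|\,dt\le C(L+L^*)\Lambda\epsilon.\tag{C.5}$$

**Step 4: the constraint times.** We have
$$V(t,x)=\int q_m(t,x+y)\Big(\psi_r(y)+\frac\epsilon3\,b(t,x)\,\psi_r''(y)\Big)dy,$$
and the same formula holds at $t-$. If $d(t,x)\le3r$, then $0\le b\le24r$ by (C.3). In that case the kernel in parentheses is at least $\psi_r/2$, provided $A_0$ is large. Let $s$ be a constraint time, and consider the constraints at $s$.

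Suppose $m=2r$. If $x$ satisfies them, then $V(s,x)=V(s-,x)$. If $x$ violates one of them, then $V(s-,x)\ge q_r(s-,x)/2$. Indeed, either the violation exceeds $3r$ and both sides vanish, or $d(s,x)\le3r$ and the kernel bound applies.

Suppose $m=-r$. If $x$ violates one of them, then $V(s-,x)=0$. If $x$ satisfies them, then $V(s,x)\ge V(s-,x)$. Indeed, either it satisfies them with slack $-2r$ and there is equality, or $d(s,x)\le2r$ and the kernel is nonnegative.

**Step 5: conclusion.** Between constraint times, $V$, $V_t$, $V_x$ and $V_{xx}$ are bounded and continuous. Also $V(\theta,\cdot)=1$, and $S$ has no fixed jump times. Dynkin's formula on the successive intervals gives
$$p+E[V(\tau-,S(\tau));\tau<\infty]=V(0,0)+E\int_0^{\tau\wedge\theta}\mathcal AV(t,S(t))\,dt+E\sum_{s<\tau}\big(V(s,S(s))-V(s-,S(s))\big),$$
where the sum is over constraint times.

We have $F(m-r)\le U(0,0)\le F(m+r)$. Apply Step 4, (C.4) and (C.5), first with $m=2r$ and then with $m=-r$. For all $r\ge r_0$ we obtain
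$$p+\tfrac12G(r)\le F(3r)+\delta,\qquad p\ge F(-2r)-\delta,\qquad\delta=C_2(L+L^*)\Lambda\epsilon,\tag{C.6}$$
where $C_2$ is absolute.

Subtracting and using (2.3) gives $G(r)\le2Lr+4\delta$. Hence
$$L^*\le2L+4C_2(L+L^*)/A_0.$$
Choose $A_0\ge8C_2$. Then $L^*\le5L$. Finally, (C.6) with $r=r_0$ gives
$$|p-F(0)|\le Lr_0+\delta\le CL\Lambda\epsilon.\qquad∎$$
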